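\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\newtheorem{Assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exponentially Small Price Changes Can Move\\ Time-Consistent Renewable Energy Subsidies by Order One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the social planner's problem in the Stackelberg mean field game of Campi and Wu, where renewable capacity is steered by subsidies and exposed to a common noise of volatility $\sigma$. For each $\sigma>0$ the extended Hamilton--Jacobi--Bellman (HJB) system has a unique solution, which describes the time-consistent policy. We determine its sensitivity to the price function as $\sigma\to0$ near a regular point. At such a point the equilibrium is smooth uniformly in $\sigma$, the subsidy bounds are slack, the installation rate is nonzero, and the price and the value of new capacity decrease strictly with capacity. A local price change of size $\exp(-C\sigma^{-2/3})$ then has an exponentially small local effect. In contrast, a suitable change of size $\exp(-c\sigma^{-2/3})$ in every $C^m$ norm moves the subsidy and the planner's cost, somewhere near that point, by an amount independent of $\sigma$. Regular points exist close to the horizon whenever the subsidy cap exceeds the installation cost and the price is analytic with negative slope near one terminal state. Under commitment, the planner's value is Lipschitz in the price uniformly in $\sigma$. The proof rests on a comparison principle which prevents a localised disturbance from saturating at a small amplitude.
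\end{abstract}

\section{Introduction}

Investment in wind and solar capacity is steered by subsidies, and what a subsidy achieves depends on what producers expect afterwards. Capacity installed tomorrow lowers the price earned by capacity installed today. A regulator who can revise its policy therefore influences current investment through decisions it has not yet taken. A model of this interaction can guide policy only if its recommendation survives small errors in the price function.

Building on \cite{ABBC}, Campi and Wu \cite{CW} describe the producers by a mean field game (MFG) with common noise and add a social planner who subsidises or taxes installation. They characterise the policy by an extended HJB system in the sense of \cite{BKM}, which they interpret as a game between planners indexed by time. They compute it with a volatility that is small relative to installed capacity. The producers' game is monotone and stable. In this paper, we ask whether the planner's equilibrium is stable as well, and how much noise is needed to make it so.

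Control problems for forward-backward stochastic differential equations (FBSDEs) are time-inconsistent in general. This was shown by Wang, Yong and Zhou \cite{WYZ}, who also proved well-posedness of the equilibrium equation under nondegenerate noise; see \cite{Y,LMW1} for related results. Without noise, the local existence theorem of Ekeland and Lazrak \cite{EL} uses analytic data, and the first-order systems of differential games can be ill posed \cite{BS}. For degenerate problems with non-exponential discounting, L\"u, Ma and Wang \cite{LMW2} give examples of non-existence, non-uniqueness and instability. Guo, Hu and Zhang \cite{GHZ} show that the worst-case value of a discrete Stackelberg MFG can be discontinuous in the data, and Wu \cite{Wu} studies the conditioning of entropy-regularised equilibria. In our setting the equilibrium is unique for every price and every $\sigma>0$. The question is the size of the smallest price change with a visible effect.

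The linear mechanism is simple. Near a smooth noiseless equilibrium, a variation $w$ of the planner's cost solves, to leading order, $w_{tt}+\kappa w_x=0$. This is a heat equation in which capacity plays the role of time. With noise, the frequency $\xi$ grows at the rate $\sqrt{|\kappa\xi|/2}-\sigma^2\xi^2/2$, whose maximum is of order $\sigma^{-2/3}$. Square-root growth is familiar from the Prandtl equation \cite{GD}; see \cite{LNT} for other first-order systems. However, the fastest modes become nonlinear when $w$ is only of order $\sigma^2$, so linear theory predicts no visible effect. The main difficulty is to show that growth continues from there to order one. A difficulty of the same kind was overcome for boundary layers in \cite{GN}, by different means.

The paper makes three contributions.
\begin{enumerate}
\item At every regular point (Definition \ref{def:reg}), the smallest local price change that moves the equilibrium locally by a fixed small amount has size $\exp(-\Theta(\sigma^{-2/3}))$ (Theorem \ref{thm:main}). The commitment value is instead Lipschitz in the price, uniformly in $\sigma$ (Proposition \ref{prop:com}).
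\item We prove an approximate comparison principle for the extended HJB system near a regular point (Lemma \ref{lem:comp}). It yields an alternative: a sufficiently localised price change that is smaller than every power of $\sigma$ has either an equally small effect or an effect of order one (Proposition \ref{prop:alt}).
\item If the subsidy cap exceeds the installation cost, regular points exist near the horizon for every price that is analytic with negative slope near a terminal state (Theorem \ref{thm:an}). This covers both price functions of \cite{CW}.
\end{enumerate}

Several ingredients come from elsewhere. The comparison principle uses a covariance identity for the Cole--Hopf transform that parallels Price's equation in population genetics \cite{Pr}. We also use a barrier of Krylov--Safonov type \cite{KS} for small solutions, in the spirit of \cite{Sa}, the test function method for blow-up \cite{Ka}, and logarithmic convexity \cite{AN}.

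Section \ref{sec:model} presents the model and the extended HJB system. Section \ref{sec:sens} states and proves the sensitivity theorem. Section \ref{sec:price} verifies its hypothesis for analytic prices and discusses its implications.

\section{Model}\label{sec:model}

\subsection{The Stackelberg Mean Field Game}

Fix positive constants $T,\delta,c_p,c_I,c_a,\lambda_d,S,P_{cap}$ and a real-analytic demand $t\mapsto D_t$. The constant and seasonal demands of \cite{CW} are of this form. The common noise $W^0$ has volatility $\sigma\in(0,1]$.

\begin{Assumption}\label{ass:P}
The price $P:[0,T]\times\R\to[0,P_{cap}]$ is continuous. It is nonincreasing and Lipschitz in $x$, uniformly in $t$. We call such a price admissible.
\end{Assumption}

Given a subsidy $v_t\in[-S,S]$, the mean capacity $\mu^X$ and the value $\mu^Y$ of a new unit of capacity in the producers' equilibrium satisfy
\begin{equation}\label{fbsde}
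\begin{aligned}
d\mu^X_t&=(\alpha_t-\delta\mu^X_t)\,dt+\sigma\,dW^0_t, &\alpha_t&=(\mu^Y_t-c_I+v_t)/(2c_a),\\
d\mu^Y_t&=\big(\delta\mu^Y_t+c_p-P(t,\mu^X_t)\big)dt+Z_t\,dW^0_t, &\mu^Y_T&=0;
\end{aligned}
\end{equation}
see \cite[Section 3.1]{CW}. Starting from $\mu^X_t=x$, the planner pays
\begin{equation}\label{cost}
\mathbb E\int_t^T\big(\lambda_d(D_s-\mu^X_s)^2+\alpha_sv_s\big)\,ds .
\end{equation}
By changing the currency unit we may assume that $c_a=1/4$.

Let $V^{com}(t,x)$ be the infimum of \eqref{cost} over either of the two classes in \cite{CW}: adapted processes, or feedbacks $v(t,\mu^X_t)$ with a fixed modulus in $t$ and a fixed Lipschitz constant $L_c$ in $x$. In the first case \eqref{fbsde} is the optimality system of a strictly concave control problem and is uniquely solvable. For the second, see \cite[Section 3.2]{CW}. Throughout, a tilde marks objects associated with a second admissible price $\tilde P$.

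\begin{Proposition}\label{prop:com}
On compact sets, $|\tilde V^{com}-V^{com}|\le C\|\tilde P-P\|_\infty$, with $C$ independent of $\sigma$.
\end{Proposition}
\begin{proof}
Fix a control, and let $X,Y$ be the differences of the two solutions of \eqref{fbsde}. Then $X'=(2\ell-\delta)X+2Y$ for an adapted $\ell$ with $|\ell|\le L_c$, and $X$ starts from zero. Apply It\^o's formula to $XY\exp(-2\int\ell)$ and use the monotonicity of $\tilde P$. This gives
\[
\mathbb E\int Y^2\le C\|\tilde P-P\|_\infty\,\mathbb E\int|X|\le C\|\tilde P-P\|_\infty\Big(\mathbb E\int Y^2\Big)^{1/2}.
\]
Hence $X$ and $Y$ are $O(\|\tilde P-P\|_\infty)$ in $L^2$. The same bound holds for the difference of the costs, because $v$, $\mu^Y$ and the second moments of $\mu^X$ are bounded.
\end{proof}

\subsection{The Extended HJB System}

Put $\e=\sigma^2/2$. A planner who cannot commit takes the producers' valuation $\mu^Y_t=\phi(t,\mu^X_t)$ as given and minimises $2(\phi-c_I+v)(V_x+v)$ over $|v|\le S$ at each point. This is the system computed in \cite[Section 3.3]{CW}:
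\begin{equation}\label{hjb}
\begin{aligned}
&V_t+\e V_{xx}-\delta xV_x+\alpha(V_x+v)+\lambda_d(D_t-x)^2=0, &&V(T,\cdot)=0,\\
&\phi_t+\e\phi_{xx}+(\alpha-\delta x)\phi_x-\delta\phi+P-c_p=0, &&\phi(T,\cdot)=0,\\
&v=(-S)\vee\tfrac12(c_I-\phi-V_x)\wedge S, &&\alpha=2(\phi-c_I+v).
\end{aligned}
\end{equation}
We look for solutions in $W^{2,1}_{p,loc}$ for all $p<\infty$ such that $\phi$, $\phi_x$, $V/(1+x^2)$ and $V_x/(1+|x|)$ are bounded.

\begin{Proposition}\label{prop:wp}
For every admissible $P$ and every $\sigma$, system \eqref{hjb} has a unique solution, called the equilibrium. Its restriction to $[t,T]$ depends only on the restriction of $P$. Moreover $\phi_x\le0$, $|\phi|+|\alpha|\le C$ and $|V|\le C(1+x^2)$, with $C$ independent of $P$ and $\sigma$.
\end{Proposition}
\begin{proof}
(i) The semigroup of $\e\partial_x^2-\delta x\partial_x$ gains one derivative at a cost $C_\sigma t^{-1/2}$, both in the supremum norm and in the norm $\sup|g|/(1+|x|)$. Let $\alpha$ be continuous and bounded by $2((P_{cap}+c_p)T+c_I+S)$. Duhamel's formula then solves the linear equation for $\phi$, and $|\phi|\le(P_{cap}+c_p)T$ by the Feynman--Kac formula.

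Given $\phi$, the minimised Hamiltonian is Lipschitz in $V_x$. After subtracting the quadratic polynomial that solves the first equation with $\alpha=0$, Duhamel's formula also determines $V$, using the weighted norm. The resulting new $\alpha$ obeys the same bound. By interior estimates and uniqueness in both steps, this map is compact and continuous for locally uniform convergence. The Schauder--Tychonoff theorem gives a solution.

(ii) The difference $z$ of two solutions satisfies $|z_t+\e z_{xx}-\delta xz_x|\le C_\sigma(|z_x|+(1+|x|)|z|)$. For large $k$, Gr\"onwall's inequality applies to $\int|z|^2\exp(-e^{k(T-t)}\sqrt{1+x^2})\,dx$. It gives $z=0$ on any interval $[t,T]$ on which the prices agree.

(iii) By Schauder estimates, $\alpha$ is locally Lipschitz in $x$, so the flow of the state equation preserves order. Since $\phi(t,x)=\mathbb E\int_t^Te^{-\delta(s-t)}(P(s,\mu^X_s)-c_p)\,ds$, it is nonincreasing in $x$. The bound on $V$ follows from its representation \eqref{cost}.
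\end{proof}

Where the bounds on $v$ are slack, we have $\alpha=\phi-c_I-V_x$, $v=c_I-\phi+\alpha/2$ and $\alpha(V_x+v)=-\alpha^2/2$. Differentiating the first equation in \eqref{hjb} then gives
\begin{equation}\label{alpha}
\alpha_t+\e\alpha_{xx}+(\alpha-\delta x)\alpha_x+(\phi_x-\delta)\alpha+P-c_p-\delta c_I-2\lambda_d(x-D_t)=0 .
\end{equation}

\begin{definition}\label{def:reg}
A point $z_0=(t_0,x_0)\in(0,T)\times\R$ is \emph{regular} for $P$ if there are $c_0>0$ and a neighbourhood of $z_0$ on which, for all small $\sigma$:
\begin{itemize}
\item[(R1)] every derivative of $V$ and $\phi$ is bounded uniformly in $\sigma$;
\item[(R2)] $|v|\le S-c_0$, $|c_I-\phi|\le S-c_0$ and $|\alpha|\ge c_0$;
\item[(R3)] $\phi_x\le-c_0$ and $P_x\le-c_0$.
\end{itemize}
\end{definition}

Here $c_I-\phi$ is the subsidy at which producers would install nothing. Thus (R2) says that the planner could halt the adjustment of capacity but does not. Condition (R3) is the cannibalisation effect.

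\section{Sensitivity of the Equilibrium}\label{sec:sens}

\begin{theorem}\label{thm:main}
Let $z_0$ be regular for an admissible price $P$. There are a compact rectangle $Q\ni z_0$ and constants $\eta,c,C,C_m>0$ such that the following hold for all small $\sigma$.
\begin{itemize}
\item[(a)] If $\tilde P$ is admissible, equals $P$ outside $Q$ and satisfies $\|\tilde P-P\|_\infty\le\exp(-C\sigma^{-2/3})$, then
\[
\sup_Q\big(|\tilde V-V|+|\tilde\phi-\phi|+|\tilde v-v|\big)\le\exp(-\sigma^{-2/3}).
\]
\item[(b)] There is an admissible $\tilde P$, depending on $\sigma$ and equal to $P$ outside $Q$, such that $\|\tilde P-P\|_{C^m}\le C_m\exp(-c\sigma^{-2/3})$ for every $m$, and
\[
\sup_Q|\tilde V-V|\ge\eta,\qquad\sup_Q|\tilde\phi-\phi|\ge\eta,\qquad\sup_Q|\tilde v-v|\ge\eta .
\]
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We write
\[
h=\e^{1/3},\qquad\Lambda=\log(1/\e).
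\]
We choose small parameters in the order $\rho,\tau,\beta_0,\e$, each depending on the previous ones. Generic constants $c,C$ depend on none of them. A quantity is \emph{negligible} if it is $O(e^{-c'/\e})$ for some $c'>0$, which may depend on $\rho$. It is $O(\e^\infty)$ if it is $O(\e^N)$ for every $N$.

\subsection{Local Coordinates and Stability}\label{sec:loc}

Let $s=t_0-t$ and $\bar b(s,x)=\alpha(t_0-s,x)-\delta x$. Solve
\[
\bar x'=-\bar b(s,\bar x),\quad\bar x(0)=x_0,\qquad J'=-\bar b_x(s,\bar x)J,\quad J(0)=\operatorname{sign}\alpha(z_0).
\]
Our new coordinates are $\int_0^sJ^{-2}$ and $(x-\bar x(s))/J(s)$, which we again call $t$ and $x$. Thus \emph{time now runs backwards from $t_0$}. We work in $[-4\tau,4\tau]\times[-4\rho,4\rho]$. We take $Q=[t_0-2\tau,t_0]\times[x_0-\rho,x_0+\rho]$ in the old coordinates. In the new ones, $Q$ lies between $[0,\tau]\times[-\rho/2,\rho/2]$ and $[0,4\tau]\times[-2\rho,2\rho]$. Set
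\[
w=\tilde V-V,\quad\theta=J(\tilde\phi-\phi),\quad a=J(\tilde\alpha-\alpha),\quad f=J^3(\tilde P-P).
\]
Our standing assumptions are that $|f|\le\e^2$, that $f$ is negligible for $|x|\ge2\rho$, and that $f=w=\theta=0$ for $t<0$. By Proposition \ref{prop:wp}, they hold for the prices in Theorem \ref{thm:main}.

Subtracting the two systems gives, where the bounds on $\tilde v$ are slack,
\begin{align}
w_t&=\e w_{xx}+bw_x-A\theta-a^2/2,\qquad a=\theta-w_x,\label{w}\\
\LL\theta&=-Ra+q\theta+f,\qquad\qquad\quad\ \ \LL:=\partial_t-\e\partial_x^2-(b+a)\partial_x .\label{th}
\end{align}
Here $A=J\alpha$, and $R$ is $-J^2$ times the old derivative $\phi_x$. The coefficients $A,R,b,q$ are smooth uniformly in $\e$, the functions $A,R$ are at least $c$, and $b=b_x=0$ at $x=0$. Proposition \ref{prop:wp} gives the two a priori bounds
\begin{equation}\label{apriori}
|a|\le C,\qquad\theta_x\le R\le C .
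\end{equation}
Whether or not the bounds on $\tilde v$ are slack, $z=(w,\theta)$ is bounded and satisfies
\begin{equation}\label{crude}
|z_t-\e z_{xx}|\le C(|z_x|+|z|)+|f| ,
\end{equation}
because the Hamiltonian and its minimiser are locally Lipschitz.

We use the interior parabolic estimate \cite[Chapter VII]{Li}, rescaled by $\e$ in both variables. If a vector-valued function satisfies $|z_t-\e z_{xx}|\le C(|z_x|+|z|/\e)+g$ on $I=(t-\e,t]\times(x-\e,x+\e)$, then
\begin{equation}\label{int}
|z(t,x)|+\e|z_x(t,x)|\le C\big(\e^{-1}\|z\|_{L^2(I)}+\e\sup\nolimits_Ig\big).
\end{equation}

\begin{Lemma}\label{lem:speed}
If $|x_1|\le7\rho/2$ and $f$ is negligible for $|x-x_1|\le\rho/4$, then $w,\theta,w_x,\theta_x$ are negligible at $(t,x_1)$ for $t\le4\tau$.
\end{Lemma}
\begin{proof}
Let $\omega=\zeta e^{-|x-x_1|/\e}$, where the cut-off $\zeta$ equals $1$ within $\rho/8$ of $x_1$ and vanishes beyond $\rho/4$. Up to a negligible term, \eqref{crude} gives $\frac d{dt}\int|z|^2\omega^2\le C\e^{-1}\int|z|^2\omega^2$. So the integral is negligible when $\tau$ is small, and \eqref{int} concludes.
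\end{proof}

We say that a bound holds \emph{up to time $t_1$} if it holds on $[-4\tau,t_1]\times[-3\rho,3\rho]$. Introduce the Cole--Hopf variables
\[
u=e^{-w/2\e},\qquad U=u-1,\qquad M=\theta u/h^2,\qquad n=A\theta+\theta^2/2 .
\]
Since $2\e u_x=(a-\theta)u$, equation \eqref{w} gives, for any function $g$,
\begin{equation}\label{gu}
\big(\partial_t-\e\partial_x^2-(b+\theta)\partial_x\big)(gu)=\frac{n}{2\e}\,gu+u\LL g .
\end{equation}
Taking $g=1$ and $g=\theta$, we obtain
\begin{equation}\label{UM}
\begin{aligned}
U_t&=\e U_{xx}+(b+\theta)U_x+\frac{A+\theta/2}{2h}M,\\
M_t&=\e M_{xx}+(b+\theta)M_x-2hRU_x+\Big(\frac n{2\e}+q-R\Big)M+\frac{f(1+U)}{h^2}.
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:conf}
Let $h\le\beta\le\beta_0$, and suppose that $|\theta|\le\beta^2$ up to time $t_1$. Put $\mathcal U=|U|+|M|+|U_x|+|M_x|$. Then, up to time $t_1$:
\begin{itemize}
\item[(i)] the bounds on $\tilde v$ are slack, and $2A+a\ge c$;
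\item[(ii)] $\mathcal U\le e^{C\beta^2/\e}(\|f\|_\infty+e^{-c'/\e})$;
\item[(iii)] if $f$ is supported in $|x|\le h$, then $\mathcal U\le e^{-\beta^2/\e}(\|f\|_\infty+e^{-c'/\e})$ for $|x|\ge K\beta$, where $K\ge1$ is a constant.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) As long as the bounds are slack, $\tilde\alpha$ solves \eqref{alpha}, whose zero-order coefficient $\tilde\phi_x-\delta$ is negative. On the parabolic boundary, $\tilde\alpha-\alpha$ is negligible by Lemma \ref{lem:speed}. By the maximum principle, $\tilde\alpha$ stays within $C(\rho+\tau)$ of the segment joining $0$ and $\alpha(z_0)$. Hence $\tilde v=c_I-\tilde\phi+\tilde\alpha/2$ stays within $C(\rho+\tau+\beta_0^2)$ of the segment joining $c_I-\phi(z_0)$ and $v(z_0)$. By (R2) and continuity, the bounds never bind. Also $2A+a=J(\alpha+\tilde\alpha)\ge c$.

(ii) Let $\Psi=0$ or $\Psi=\beta|x|e^{-C_1t}/\e$, where $C_1$ is such that $\Psi_t+|b\Psi_x|\le0$. Put $\mathcal E=\int_{-3\rho}^{3\rho}(U^2+M^2)e^{2\Psi}dx$. In \eqref{UM}, the coefficients $\theta$ and $2hR$ of the first derivatives are $O(\beta)$, and so is $\e\Psi_x$. These terms are absorbed by the diffusion at a cost $C\beta^2\mathcal E/\e$. The zero-order coefficients are $O(\beta^2/\e)$, because $1/h=h^2/\e$. The boundary terms are negligible by Lemma \ref{lem:speed}, even after multiplication by $e^{2\Psi}$, since $\beta_0$ is small. Therefore
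\[
\mathcal E'\le C\beta^2\e^{-1}\mathcal E+Ch^{-4}\|fe^\Psi\|_\infty^2+e^{-2c'/\e}.
\]
Gr\"onwall's inequality and \eqref{int} give $\mathcal Ue^\Psi\le e^{C\beta^2/\e}(\|fe^\Psi\|_\infty+e^{-c'/\e})$. Near $x=\pm3\rho$ this bound comes directly from Lemma \ref{lem:speed}. The choice $\Psi=0$ proves (ii).

(iii) For the other choice, $\Psi\le\beta^2/\e$ on the support of $f$, while $\Psi\ge K\beta^2/2\e$ for $|x|\ge K\beta$. Take $K$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Apply Lemma \ref{lem:conf}(ii) with $\beta=h$, on the maximal interval on which $|\theta|\le h^2$. If $\|f\|_\infty\le e^{-C_2/h}$ with $C_2$ large, it gives $|\theta|\le h^2/2$ there. So the interval reaches $4\tau$, and
\begin{equation}\label{stab}
|w|+|w_x|+|\theta|\le e^{C/h}\big(\|f\|_\infty+e^{-c'/\e}\big)\qquad\text{up to time }4\tau.
\end{equation}
Since $1/h=2^{1/3}\sigma^{-2/3}$, the claim follows.
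\end{proof}

This subsection has not used (R3). Nor has it used that $(V,\phi)$ is a global solution: a local solution for $t\ge0$ that satisfies (R1)--(R2) and agrees with $(\tilde V,\tilde\phi)$ at $t=0$ is enough.

\subsection{A Comparison Principle}

In the rest of Section \ref{sec:sens}, $f$ is smooth, supported in $(0,\tau)\times[-h,h]$, and $O(\e^\infty)$. Put
\[
\DD=\partial_t-b\partial_x,\qquad|\psi|_4=\sum_{1\le j+k\le4}|\partial_t^j\partial_x^k\psi| .
\]
The next lemma says that $w$ behaves as a supersolution of the sideways heat equation $\DD^2w+ARw_x=0$. It requires no smallness of the derivatives of $w$ or $\theta$.

\begin{Lemma}\label{lem:comp}
There are constants $c_*,C_*>0$ with the following property. Suppose that $|\theta|\le\beta_0^2$ up to time $t_1$. Let $Q'\subset[-4\tau,t_1]\times[-3\rho,3\rho]$ be a closed rectangle of width at least $\e$, and let $E\subset Q'$ be closed. Let $\psi$ be smooth, with $|\psi|_4\le c_*$ on $Q'$ and
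\begin{equation}\label{sub}
\DD^2\psi+AR\psi_x\ge C_*\big(|\DD\psi|+|\psi|_4^2\big)\qquad\text{on }Q'\setminus E .
\end{equation}
Then $\max_{Q'}(\psi-w)\le\max_{\partial Q'\cup E}(\psi-w)+C\e\Lambda$.
\end{Lemma}
\begin{proof}
(i) \emph{Reduction to $\psi=0$.} Let $\omega$ be the small root of $A\omega+(\omega-\psi_x)^2/2=-\DD\psi+\e\psi_{xx}$, and put $\bar a=\omega-\psi_x$. The pair $(w-\psi,\theta-\omega)$ solves \eqref{w}--\eqref{th} with $(b,A,R)$ replaced by $(b+\bar a,A+\bar a,R-\omega_x)$. The new source is
\[
f-\big(\DD\omega-\e\omega_{xx}-\bar a\omega_x+R\bar a-q\omega\big)=f+\frac{\DD^2\psi}A+R\psi_x+O\big(|\DD\psi|+|\psi|_4^2+\e\big).
\]
Indeed, $\omega+\DD\psi/A$ and its first derivatives are $O(\e+|\psi|_4^2)$. We may thus assume that $\psi=0$, that $|f|\le C$, and that $f\ge-C\e$ outside $E$. The bounds used below are preserved. They are $A\ge c$, the smallness of $\theta$, the bounds on $a$, $w_x$ and $\theta_x^+$ from \eqref{apriori}, the bound $\e|\theta_x|\le C$ from \eqref{int}, and bounds on the coefficients and on $b_x,A_t,A_x,A_{xx},R_x$.

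(ii) \emph{The free energy.} Integrals in $x$ are now over the sections of $Q'$. Put $F(t)=2\e\log\int u\,dx$. As $w_x$ is bounded, $F(t)$ is within $C\e\Lambda$ of $\max_x(-w(t,x))$. Let $m_0=\max_{\partial Q'\cup E}(-w)$, and suppose that $-w\ge m_0+3k\e\Lambda$ at some time $t_*$, where $k$ is a large constant. Then there are $s_1<t_*<s_2$ such that $F\ge m_0+k\e\Lambda$ on $[s_1,s_2]$ and
\begin{equation}\label{peak}
F(t_*)\ge F(s_i)+k\e\Lambda,\qquad i=1,2 .
\end{equation}
Let $\av\cdot$, $\Var$ and $\Cov$ refer to the probability density $u/\int u$. On $[s_1,s_2]$ this density is at most $\e^{k/2}$ on $E$ and on the lateral boundary. Both therefore contribute $O(\e)$ in what follows, and the constants do not depend on $k$.

Let $G=n-\Gamma n^2$ and $y=\av G$. The constant $\Gamma$ is fixed below; $\beta_0$ and $c_*$ are then taken so small that $\Gamma|n|\le1/8$. Integrating \eqref{gu} with $g=1$ and $g=G$, we find
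\begin{align}
F'&=\av n-2\e\av{\theta_x}+O(\e),\label{F}\\
y'&=\Cov\Big(G,\frac n{2\e}-b_x-\theta_x\Big)+\av{\LL G}+O(\e).\label{y}
\end{align}

(iii) \emph{The covariance inequality.} The derivative of $G$ with respect to $n$ lies in $[1/2,3/2]$. So $\Cov(G,n)\ge\Var(n)/2$, and by Young's inequality
\[
|\Cov(G,b_x+\theta_x)|\le\frac{\Var(n)}{8\e}+9\e\av{\theta_x^2}+C\e .
\]
Next, $\LL G=(1-2\Gamma n)\LL n+2\Gamma\e n_x^2$, where $n_x=(A+\theta)\theta_x+A_x\theta$ and
\[
\LL n=(A+\theta)(-Ra+q\theta+f)+\theta\LL A-2\e A_x\theta_x-\e\theta_x^2 .
\]
Recall that $a$ is bounded. For $\Gamma$ large, we get $\LL G\ge10\e\theta_x^2-ARa-C|\theta|-C\e$ outside $E$, and the same bound up to a constant on $E$. Since $au=\theta u+2\e u_x$, an integration by parts gives $|\av{ARa}|\le C\av{|\theta|}+C\e$. Finally, $\av{|\theta|}\le C\av{|G|}\le C|y|+C\sqrt{\Var(n)}$. Inserting these bounds in \eqref{y} and using Young's inequality once more, we obtain
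\begin{equation}\label{y2}
y'\ge I-C(|y|+\e),\qquad I:=\frac{\Var(n)}{16\e}+\e\av{\theta_x^2}.
\end{equation}
Moreover $\av n=y+\Gamma\av{n^2}$ and $\Gamma\av{n^2}\le|y|/2+C\Var(n)$. With $\theta_x\le C$, equation \eqref{F} yields
\begin{equation}\label{F2}
y-C\e\le F'\le y+|y|/2+C\sqrt{\e I}+C\e .
\end{equation}

(iv) \emph{Conclusion.} Suppose first that $y>0$ somewhere in $[s_1,t_*]$. By \eqref{y2}, $y\ge-C\e$ from then on, so $F(s_2)\ge F(t_*)-C\e$. This contradicts \eqref{peak}.

Otherwise $z=\e-y\ge\e$ on $[s_1,t_*]$. Then \eqref{F2} gives $F'\le C\e(1+I/z)$, and \eqref{y2} gives $(\log z)'\le C-I/z$. Hence $\int I/z\le C\Lambda$ and $F(t_*)\le F(s_1)+C\e\Lambda$. For large $k$, this again contradicts \eqref{peak}.
\end{proof}

\subsection{Absence of Saturation}

We show that a bound $|\theta|\le\beta^2$ improves itself at slightly earlier times. Given $\beta$, write
\[
L=K\beta,\qquad\Delta=\beta^{1/20}.
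\]
Let $\gamma\in(0,1/100)$ be the constant fixed in the next proof. If $\beta\ge\e^\gamma$ and $|\theta|\le\beta^2$, then Lemma \ref{lem:conf}(iii) shows that $w$, $\theta$ and their $x$-derivatives are $O(\e^\infty)$ for $|x|\ge L$. We use this to discard lateral boundary terms.

\begin{Lemma}\label{lem:w}
Let $\e^\gamma\le\beta\le\beta_0$, and suppose that $|\theta|\le\beta^2$ up to time $t_1\le\tau$. Then
\begin{equation}\label{low}
w\ge-\exp(-\beta^{-1/20})-C\e\Lambda\qquad\text{up to time }t_1-\Delta,
\end{equation}
and $|w|\le\beta^7$ up to time $t_1-2\Delta$.
\end{Lemma}
\begin{proof}
Let $X$ solve $\DD X=0$ with $X(0,x)=x$. For $|x|\le4L$ we have $|X-x|\le L/10$ and $1/2\le X_x\le2$, because $b=O(x^2)$.

(i) \emph{Lower bound.} Write \eqref{w} as $w_t-\e w_{xx}-(b+\theta-w_x/2)w_x=-n$. As $\tau$ is small, the maximum principle gives $|w|\le\beta^2$. On $Q'=[0,t_1]\times[-4L,4L]$, take $E=\emptyset$ and
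\[
\psi=-e_1(t)(6L-X),\qquad e_1(t)=\beta e^{\lambda(t-t_1)},\qquad\lambda=\beta^{-1/10}.
\]
The left side of \eqref{sub} is at least $(c-CL\lambda^2)e_1$, and the right side is at most $C(L\lambda+\beta\lambda^8)e_1$. Also $|\psi|_4\le C\beta\lambda^4$. So Lemma \ref{lem:comp} applies. At $t=t_1$ we have $\psi\le-\beta^2\le w$, and on the rest of $\partial Q'$ we have $\psi-w\le O(\e^\infty)$. Hence $w\ge\psi-C\e\Lambda$, which gives \eqref{low}.

(ii) \emph{A barrier.} Suppose that $w(t_*,x_*)>\beta^7$ with $t_*\le t_1-2\Delta$. Then $|x_*|\le L$. Both $w_x$ and $w_t-\e w_{xx}$ are bounded, so mollifying in $x$ at scale $\e$ gives $|w(z)-w(z')|\le C(|z-z'|+\e)$. Hence $w\ge\beta^7/2$ on the closed disc $E$ with centre $(t_*,x_*)$ and radius $d=\beta^8$.

On $Q'=[t_*-\Delta,t_*+\Delta]\times[-4L,4L]$, put $s=X(t_*,x_*)-X(t,x)\le6L$ and $r=t-t_*$. Let $g=s^{-p}e^{-kr^2/s}$ for $s>0$, and $g=0$ otherwise. With $\kappa=ARX_x\in[c,C]$,
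\[
\DD^2g+ARg_x=\Big((4k^2-\kappa k)\frac{r^2}{s^2}+\frac{\kappa p-2k}s\Big)g\ge\Big(\frac{kr^2}{s^2}+\frac1s\Big)g
\]
once the constant $k$, and then $p\ge1$, are large. Moreover $|\DD g|\le\sqrt{ks}\,(kr^2/s^2+1/s)g$ and $|g|_4\le Cs^{-8}g$. Outside the concentric disc of radius $d/2$, we have $s^{-j}g\le C_jd^{-2(p+j)}$.

Let $\psi=Ng\zeta$ with $N=d^{2p+40}$, where $\zeta$ is a standard cut-off vanishing on the smaller disc and equal to $1$ outside $E$. Then $|\psi|_4\le Cd^{20}$ on $Q'$, and $|\psi|_4^2\le Cd^8\psi$ outside $E$. So \eqref{sub} holds. On $E$ we have $\psi\le Cd^{40}\le w$.

(iii) \emph{Upper bound.} Put $s_0=x_*+2.2L\in[1.2L,3.2L]$. At $(t_*,-2L)$ we have $s\le s_0$, so $\psi-w\ge Ns_0^{-p}-\e$ there. On the other hand, $\psi\le N(3s_0/2)^{-p}$ on $\partial Q'$. Indeed, $s\ge3s_0/2$ at $x=-4L$, $s<0$ at $x=4L$, and $g\le C\Delta^{-2p}$ at $r=\pm\Delta$, where $\Delta^2\gg L$. Lemma \ref{lem:comp} and \eqref{low} now give
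\[
\beta^{16p+320}=N\le\exp(-\beta^{-1/20})+C\e\Lambda .
\]
Fix $\gamma=1/(32p+640)$, so that $N\ge\e^{1/2}$. The last inequality is then false for small $\beta_0$ and $\e$. Thus $w\le\beta^7$, and \eqref{low} gives $w\ge-\beta^7$.
\end{proof}

\begin{Lemma}\label{lem:th}
Let $\e^\gamma\le\beta\le\beta_0$. If $|\theta|\le\beta^2$ and $|w|\le\beta^7$ up to time $t_1$, then $|\theta|\le\beta^2/4$ up to time $t_1$.
\end{Lemma}
\begin{proof}
(i) By \eqref{w}, $\LL w=a^2/2-(A+a)\theta$. By \eqref{int}, $\e|\theta_x|\le C\beta^2$, so $\LL(A\theta)=-ARa+O(\beta^2)$. On $[s,s+\beta^2]\times[-L,L]$, the function $\Phi=w+(t-s)A\theta$ therefore satisfies
\[
\LL\Phi\ge a^2/2-C\beta^2|a|-C\beta^4\ge-C\beta^4 .
\]
The maximum principle gives $\Phi\ge-C\beta^6$. Evaluating at $t=s+\beta^2$, we obtain $\theta\ge-C\beta^4$ up to time $t_1$.

(ii) Integrating \eqref{w} over $[t-\beta^3,t]\times[-L,L]$ gives $\iint A\theta\le CL\beta^7$. With (i), there is $s\in[t-\beta^3,t]$ such that $\int\theta^+(s,x)\,dx\le CL\beta^4\le C\beta^5$. Since $\theta_x\le C$, this implies $\theta(s,\cdot)\le C\beta^{5/2}$. Finally $\LL\theta\le C$, so $\theta(t,\cdot)\le C\beta^{5/2}+C\beta^3\le\beta^2/4$.
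\end{proof}

Because of the error $C\e\Lambda$, these lemmas stop at $\beta=\e^\gamma$. The next lemma passes through the scales at which the noise matters. It uses the sign of the quadratic term in the equation for $\theta u$.

\begin{Lemma}\label{lem:visc}
Let $\e^\gamma\le\beta\le2\e^\gamma$. If $|\theta|\le\beta^2$ up to time $t_1\le\tau$, then $w,\theta,\theta_x=O(\e^\infty)$ up to time $t_1-2\Delta$.
\end{Lemma}
\begin{proof}
By \eqref{low}, $u\le\e^{-C}$ up to time $t_1-\Delta$. We work on this time interval, and integrals in $x$ are over $[-L,L]$. Put $m=\theta u$ and $Y(t)=\int_0^t\!\int\theta^2u$. Using $2\e u_x=(a-\theta)u$, we rewrite \eqref{UM} as
\begin{align}
U_t&=\e U_{xx}+bU_x+\frac{Am}{2\e}+N_1, &N_1&=\frac{\theta u(\theta/2-w_x)}{2\e},\label{U2}\\
m_t&=\e m_{xx}+bm_x-2\e RU_x+(q-R)m+N_2, &N_2&=\frac{2A+a}{4\e}\theta^2u+\frac{(\theta^2u)_x}2+fu.\label{m2}
\end{align}

(i) \emph{Entropy.} Let $e(u)=u\log u-u+1$. Then $u\log^2u\le C\Lambda e(u)$. Multiply \eqref{U2} by $\log u$, and note that $|Am/2\e+N_1|\le C|\theta|u/\e$. Young's and Gr\"onwall's inequalities give
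\begin{equation}\label{ent}
\int e(u(t))+\frac1{4\e}\int_0^t\!\!\int w_x^2u\le C\Lambda\e^{-2}Y(t)+O(\e^\infty).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{N1}
\int_0^t\!\!\int|N_1|\le C\Lambda^{1/2}\e^{-3/2}Y(t)+O(\e^\infty).
\end{equation}

(ii) \emph{An approximate adjoint solution.} Let $\mathcal A\chi=\chi_t+\e\chi_{xx}-(b\chi)_x$. For a function $\chi$, define
\[
\chi_1=-\big(\mathcal A\chi+(q-R)\chi\big)/A,\qquad\mathcal T\chi=\mathcal A\chi_1+(R\chi)_x .
\]
Fix a time $t_*$ and an integer $N$. Put $r=\sqrt L$, $t=t_*+rs$, $x=r^2y$ and $\kappa=(AR)(t_*,0)$. We have $\e/r^3\le r$ and $b=O(x^2)$. Taylor expansion of the coefficients therefore gives
\[
r^2A\mathcal T=\mathcal T_0+r\mathcal T_1+\mathcal T_2,\qquad\mathcal T_0=\kappa\partial_y-\partial_s^2 .
\]
Here $\mathcal T_1$ has polynomial coefficients, whose degrees and coefficients are bounded in terms of $N$, and $\mathcal T_2$ has coefficients $O(r^N(1+|s|)^N)$.

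Let $H=(2+y)^{-1/2}\exp(-\kappa s^2/(8+4y))$ for $|y|\le1$, so that $\mathcal T_0H=0$. The finite sums $\sum_jg_j(y)\partial_s^jH$ with smooth $g_j$ are exactly the products of $H$ with polynomials in $s$ whose coefficients are smooth in $y$. This class is preserved by $\mathcal T_1$. On it, $\mathcal T_0$ has a right inverse, since $\mathcal T_0(g\,\partial_s^jH)=\kappa g'\partial_s^jH$. Define
\[
\chi=\sum_{j<N}(-r\mathcal T_0^{-1}\mathcal T_1)^jH .
\]
For $|s|\le\Lambda$ and small $\e$, we have
\[
H/2\le\chi\le2H,\qquad|\chi_x|\le\e^{-1/2}\chi,\qquad|\chi_1|\le C/r,\qquad\mathcal T\chi=O(r^{N-2}).
\]
At $|s|=\Lambda$, both $\chi$ and $\chi_1$ are $O(\e^\infty)$.

(iii) \emph{Testing.} Multiply \eqref{U2} by $2\e\chi_1$ and \eqref{m2} by $\chi$, add, and integrate over $|s|\le\Lambda$. The linear terms in $m$ cancel, which leaves
\[
\iint N_2\chi=-2\e\iint\big(U\mathcal T\chi+N_1\chi_1\big)+O(\e^\infty).
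\]
By Lemma \ref{lem:conf}(i), the left side is at least $c\e^{-1}\iint\theta^2u\chi-O(\e^\infty)$. Use \eqref{N1}, and sum over $O(1/r)$ values of $t_*$ covering $[0,t]$. As $N$ is arbitrary and $\gamma<1/100$, we get
\[
Y(t)\le Cr^{-2}(\e\Lambda)^{1/2}Y(t+r\Lambda)+O(\e^\infty)\le\e^{1/4}Y(t+r\Lambda)+O(\e^\infty)
\]
whenever $t+r\Lambda\le t_1-\Delta$. Since $r\Lambda=o(\Delta)$ and $Y\le\e^{-C}$, we may iterate any fixed number of times. Hence $Y(t_1-2\Delta)=O(\e^\infty)$.

Now \eqref{ent} and the bound $|u_x|\le\e^{-C}$ give $U=O(\e^\infty)$ pointwise. So $w$ and $\iint\theta^2$ are $O(\e^\infty)$, and \eqref{int} concludes.
\end{proof}

\begin{Proposition}\label{prop:alt}
Let $f$ be smooth, supported in $(0,\tau)\times[-h,h]$, and $O(\e^\infty)$. If $|\theta|\le\beta_0^2$ up to time $\tau$, then $w,\theta,\theta_x=O(\e^\infty)$ up to time $\tau/2$.
\end{Proposition}
\begin{proof}
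By Lemmas \ref{lem:w} and \ref{lem:th}, the bound $|\theta|\le\beta^2$ up to time $t_1$ implies $|\theta|\le(\beta/2)^2$ up to time $t_1-2\beta^{1/20}$. Start from $\beta_0$, repeat until $\beta\in[\e^\gamma,2\e^\gamma]$, and then apply Lemma \ref{lem:visc}. The total loss of time is at most $C\beta_0^{1/20}\le\tau/2$.
\end{proof}

\subsection{Linear Amplification}

It remains to find an exponentially small $f$ for which the conclusion of Proposition \ref{prop:alt} fails. The coefficients are only smooth, so we do not construct exact growing modes. We show instead that the growth rate cannot decrease quickly.

\begin{Lemma}\label{lem:lin}
Let $\zeta\ge0$ be a nonzero smooth function supported in $(0,1)$. There are constants $\xi_*,\lambda_0>0$ such that, for
\begin{equation}\label{seed}
f=\mu\,\zeta(t/h)\,\zeta(x/h)\cos(\xi_*x/h^2),\qquad\mu=e^{-\lambda_0\tau/4h},
\end{equation}
there is no sequence $\e\to0$ along which $w,\theta,\theta_x=O(\e^\infty)$ up to time $\tau/2$.
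\end{Lemma}
\begin{proof}
Suppose that there is such a sequence.

(i) \emph{Freezing the coefficients.} Put $t=hs$, $x=h^2y$ and $\kappa(s)=(AR)(hs,0)$. Let $\chi(x)$ be a standard cut-off equal to $1$ for $|x|\le Kh$ and supported in $|x|\le2Kh$. Define $Z_1=\chi U$ and $Z_2=\chi A(t,0)M/2$. By \eqref{UM},
\[
\partial_sZ_1=\partial_y^2Z_1+Z_2+e_1,\qquad\partial_sZ_2=\partial_y^2Z_2-\kappa\,\partial_yZ_1+g+e_2,
\]
where $g=A(t,0)f/2h$ vanishes for $s\ge1$. With norms taken in $y$ and $\mu_1=\mu h^{-3/2}$, the errors satisfy
\[
\|(e_1,e_2)\|_{H^{-1}}\le Ch\big(\|Z\|_{L^2}+\mu_1\big).
\]
Indeed, on the support of $\chi$ the remaining coefficients are $O(h)$, and so are the $y$-derivatives of those multiplying $\partial_yZ$. This includes the drift $(b+\theta)/h$, since $b=O(x^2)$. The commutators with $\chi$ are $O(\e^\infty)\mu$, by Lemma \ref{lem:conf}(iii) with $\beta=h$.

(ii) \emph{Splitting the frequencies.} Let $\nu(s,\xi)$ be the square root of $-i\kappa\xi$ with positive real part, and let $\lambda=\operatorname{Re}\nu-\xi^2=\sqrt{\kappa|\xi|/2}-\xi^2$. Choose $\xi_*$ and $\lambda_0$ so that $|\nu|\le1$ and $\lambda\ge2\lambda_0$ at $\pm\xi_*$, for all $\kappa$ in its range. Let $\mathcal I=\{\xi_1\le|\xi|\le1/\xi_1\}$, with $\xi_1$ a small constant. On $\mathcal I$, the functions $Z_\pm=\hat Z_2\pm\nu\hat Z_1$ satisfy
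\[
\partial_sZ_\pm=(\pm\nu-\xi^2)Z_\pm+\hat g+O\big(h(\|Z\|_{L^2}+\mu_1)\big)\qquad\text{in }L^2(\mathcal I),
\]
because $\kappa'=O(h)$. Put
\[
\mathcal P=\int_{\mathcal I}|Z_+|^2,\qquad\mathcal R=\int_{\mathcal I}|Z_-|^2+\int_{|\xi|<\xi_1}\big(\xi_1|\hat Z_1|^2+|\hat Z_2|^2\big)+\int_{|\xi|>1/\xi_1}|\hat Z|^2 .
\]
Then $\mathcal P+\mathcal R$ is comparable to $\|Z\|_{L^2}^2$. In $\mathcal R$, the first term decays and the second grows at rate at most $(1+\kappa)\sqrt{\xi_1}\le2\lambda_0$, up to the errors. In the third, the diffusion absorbs both the coupling and the $H^{-1}$ errors. Hence, for $s\ge1$,
\[
\mathcal R'\le2\lambda_0\mathcal R+C_3h(\mathcal R+\mathcal P+\mu_1^2).
\]
Let $\mathcal B$ solve $\mathcal B'=2\lambda_0\mathcal B+C_3h(\mathcal B+\mathcal P)$ with $\mathcal B(1)=\mathcal R(1)+\mu_1^2$. Then $\mathcal B\ge\mathcal R+\mu_1^2$ and $\mathcal B\ge\mu_1^2e^{2\lambda_0(s-1)}$.

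(iii) \emph{Logarithmic convexity.} Put $\mathcal X=\mathcal P+\mathcal B$ and $\mathcal Q=\int_{\mathcal I}(\lambda-\lambda_0)|Z_+|^2$. For $s\ge1$,
\[
\mathcal X'=2\lambda_0\mathcal X+2\mathcal Q+O(h)\mathcal X,\qquad\mathcal Q'=2\lambda_0\mathcal Q+2\int_{\mathcal I}(\lambda-\lambda_0)^2|Z_+|^2+O(h)\mathcal X .
\]
By the Cauchy--Schwarz inequality, $(\mathcal Q/\mathcal X)'\ge-Ch$.

An energy estimate on $[0,1]$ gives $\mathcal X(1)\le C\mu_1^2$. By Duhamel's formula, $Z_+(1)$ equals
\[
\hat g_0(\xi)\int_0^1e^{(\nu(0,\xi)-\xi^2)(1-s)}\zeta(s)\,ds
\]
up to $O(h\mu_1)$ in $L^2(\mathcal I)$, where $g_0=A(0,0)\mu\,\zeta(hy)\cos(\xi_*y)/2h$. The $L^2$ norm of $\hat g_0$ is comparable to $\mu_1$, and its mass concentrates at $\pm\xi_*$ as $h\to0$. There the integral has real part at least $c$, because $|\nu|\le1$. So $\mathcal Q(1)\ge c\mu_1^2$.

Consequently $\mathcal Q/\mathcal X\ge c-C\tau\ge c/2$ for $1\le s\le\tau/2h$. At $s=\tau/2h$ we obtain
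\[
\|Z\|_{L^2}^2\ge c\mathcal Q\ge c\mathcal B\ge c\mu^2e^{\lambda_0\tau/h}\longrightarrow\infty .
\]
This is a contradiction, since $Z=O(\e^\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $f$ as in \eqref{seed} and $\tilde P=P+J^{-3}f$. Then $\|\tilde P-P\|_{C^m}\le C_m\mu h^{-2m}$, which is a bound of the required form. By (R3), $\tilde P$ is admissible for small $\e$.

By Proposition \ref{prop:alt} and Lemma \ref{lem:lin}, for every small $\e$ there is a first time $t_1\le\tau$ at which $\sup_{|x|\le3\rho}|\theta|=\beta_0^2$. By Lemma \ref{lem:th}, $|w|$ exceeds $\beta_0^7$ by that time. Lemma \ref{lem:conf}(iii) shows that both values are attained in $|x|\le K\beta_0$, hence in $Q$. Finally, $a=2\theta+2J(\tilde v-v)$, so \eqref{th} reads
\[
\LL\theta=(q-2R)\theta-2RJ(\tilde v-v)+f .
\]
The maximum principle on $[0,t_1]\times[-K\beta_0,K\beta_0]$ gives $\beta_0^2\le C\sup_Q|\tilde v-v|+O(\e^\infty)$. The theorem follows with $\eta=\beta_0^7$.
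\end{proof}

\section{Price Functions and Policy Implications}\label{sec:price}

We return to the original coordinates and show that regular points exist under conditions on the data alone.

\begin{theorem}\label{thm:an}
Let $S>c_I$. Let $P$ be admissible and real-analytic near $(T,x_0)$, with $P_x(T,x_0)<0$. Then $(t_0,x_0)$ is regular for every $t_0<T$ close enough to $T$. In particular, Theorem \ref{thm:main} applies.
\end{theorem}
\begin{proof}
(i) Consider \eqref{alpha} and the second equation of \eqref{hjb} as a system for $(\alpha,\phi)$, with terminal values $(-c_I,0)$. Replace $\e\partial_x^2$ by $\e\partial_x^2\Pi$, where $\Pi$ truncates the Taylor series at $x_0$ to degree at most $1/\e$. For $g=\sum g_k(x-x_0)^k$, let $\|g\|_r=\sum|g_k|r^k$, where $r_0/2\le r\le r_0$ and $r_0$ is small. These are Banach algebra norms, and
\[
\|\e\partial_x^2\Pi g\|_{r'}\le\frac{\|\partial_xg\|_{r'}}{r'}\le\frac{C\|g\|_r}{r-r'},\qquad r'<r .
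\]
For $g=(\alpha+c_I,\phi)$ and $s=T-t$, the system therefore has the form $g_s=\mathcal F(s,g)$, $g(0)=0$. On the unit ball of $\|\cdot\|_r$, the map $\mathcal F$ is continuous and Lipschitz into $\|\cdot\|_{r'}$ with constant $C/(r-r')$, and $\mathcal F(s,0)$ is bounded. Under these hypotheses, the Nirenberg--Nishida theorem \cite{Ni} gives a solution with $\|g(s)\|_r<1$ for $s<c(r_0-r)$, where $c$ depends only on these bounds and hence not on $\e$.

On a smaller fixed neighbourhood, all derivatives of this solution are bounded uniformly in $\e$, by Cauchy's estimates and the equation. There the discarded term $\e\partial_x^2(1-\Pi)g$ is negligible, together with all its derivatives.

(ii) Define $\bar V$ by $\bar V_x=\phi-c_I-\alpha$ and $\bar V(T,\cdot)=0$, choosing $\bar V(\cdot,x_0)$ so that the residual
\[
e=\bar V_t+\e\bar V_{xx}-\delta x\bar V_x-\alpha^2/2+\lambda_d(D_t-x)^2
\]
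vanishes at $x_0$. Then $e_x$ is a difference of discarded terms. So $e$ is negligible with all its derivatives, and it vanishes at $t=T$. Put $\bar\alpha=-\sqrt{\alpha^2+2e}$ and $\bar\phi=c_I+\bar V_x+\bar\alpha$. The pair $(\bar V,\bar\phi)$ solves \eqref{hjb} exactly near $(T,x_0)$, for a price that differs negligibly from $P$. At $t=T$ we have $\bar\alpha=-c_I$, $\bar v=c_I/2$ and $c_I-\bar\phi=c_I<S$. So (R1) and (R2) hold for this pair nearby.

(iii) Apply Section \ref{sec:loc} at $(T,x_0)$, with $(\bar V,\bar\phi)$ as the reference and the true equilibrium as the perturbed solution. By \eqref{stab}, they differ negligibly on a fixed one-sided neighbourhood, where the bounds on the true subsidy are slack. Interior Schauder estimates at scale $\e$ bound each derivative of the true equilibrium by a power of $1/\e$. By interpolation, all derivatives of the difference are negligible in the interior. This proves (R1) and (R2). Finally, $\bar\phi_x(t_0,x_0)=(T-t_0)P_x(T,x_0)+O((T-t_0)^2)+o(1)$ as $\e\to0$, which gives (R3).
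\end{proof}

\begin{exam}[Solar Photovoltaic Technology]
The two price functions in \cite{CW} have the form $p_0+p_1/(x-x_1)^r$ wherever the cap does not bind. They are analytic there and have negative slope. The installation cost is $c_I=37.35$, and the subsidy cap is $S=50$ or $S=500$. Hence Theorem \ref{thm:an} applies at every capacity $x_0$ beyond the capped region.
\end{exam}

Combining Theorem \ref{thm:main}(b) with Proposition \ref{prop:com} gives the following.

\begin{Cor}
Let $P$ be an admissible price with a regular point, and let $Q,\eta,\tilde P$ be as in Theorem \ref{thm:main}(b). For all small $\sigma$, at least one of the prices $P$ and $\tilde P$ satisfies $\sup_Q|V-V^{com}|\ge\eta/3$.
\end{Cor}

Thus the solution of \eqref{hjb} describes an equilibrium between successive planners. It cannot in general be identified with the infimum of \eqref{cost}, as it is in \cite[Section 3.2]{CW}. This agrees with the failure of dynamic programming found in \cite{WYZ}.

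\begin{remark}
(i) The pair $(\tilde V,\tilde\phi)$ of Theorem \ref{thm:main}(b) solves the system for the \emph{original} price up to a residual of size $\exp(-c\sigma^{-2/3})$ in every $C^m$ norm, yet it lies at distance at least $\eta$ from the solution. When the noise is small, a numerical residual must therefore be exponentially small before it can, by itself, certify the computed policy.

(ii) The effect reaches physical capacity. The probabilistic representation of $\phi$ gives, for some initial point in $Q$,
\[
\eta\le T\|\tilde P-P\|_\infty+\operatorname{Lip}(P)\int W_1\big(\operatorname{Law}\tilde\mu^X_s,\operatorname{Law}\mu^X_s\big)\,ds,
\]
where $W_1$ is the Wasserstein distance.

(iii) The results are asymptotic and local. They concern the games started from points of $Q$, and they give no numerical values for $c$, $C$ or $\eta$. We have verified regularity only close to the horizon, and we make no claim at the kink where the price cap begins to bind.
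\end{remark}

\end{document}
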